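\documentclass[10pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sym}{sym}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\vv}{\mathrm{v}}

\begin{document}
\title[Mean curvature and optimality]{When does zero mean curvature imply optimal transportation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The graph of an optimal map is calibrated, hence maximal, in a pseudo-metric built from the cost and the two densities. We ask whether a compact maximal graph must be calibrated. For surfaces it must. In dimension three and higher, for every cost, every closed spacelike graph is a limit of strictly stable maximal graphs which are not calibrated, for smooth densities converging in $C^{1/2}$ to any prescribed pair. The exponent $1/2$ is sharp.
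\end{abstract}
\maketitle

\section{Introduction}

The purpose of this paper is to decide how much of optimal transportation can be recovered from the condition of zero mean curvature in the geometry of Kim, McCann and Warren \cite{KMW}.

Let $\rho$ and $\bar\rho$ be smooth positive probability densities on compact $n$-manifolds $M$ and $\bar M$. A map $F:M\to\bar M$ is optimal for a cost $c$ if it minimizes $\int_Mc(x,F(x))\rho$ among maps carrying $\rho$ to $\bar\rho$. Suppose that on an open set $N\subset M\times\bar M$ the cost is smooth and its matrix of mixed second derivatives satisfies
\begin{equation}
\det D\bar Dc\neq0.\tag{A2}
\end{equation}
It is shown in \cite{KMW} that, for the pseudo-metric
\begin{equation}\label{metric}
h^{\rho,\bar\rho}=\frac12\left(\frac{\rho(x)\bar\rho(\bar x)}{|\det D\bar Dc|}\right)^{1/n}
\begin{pmatrix}0&-D\bar Dc\\-(D\bar Dc)^T&0\end{pmatrix}
\end{equation}
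on $N$, the graph of an optimal map is calibrated by the form $\Phi=(\rho+\bar\rho)/2$. It is therefore stable and \emph{maximal}, by which we mean spacelike with zero mean curvature.

To be calibrated is a first order condition: the graph is Lagrangian and the map preserves mass. To be maximal is a second order system, with many more local solutions. Must a compact solution of the second order system solve the first order one? The answer, given in Theorems \ref{th:surface}, \ref{th:main} and \ref{th:sharp}, is roughly as follows.

\begin{theorem}
If $n=2$, every compact maximal graph is calibrated. If $n\ge3$, every closed spacelike graph can be made maximal, strictly stable and non-Lagrangian by arbitrarily small changes of the graph in $C^{1,1/2}$ and of the densities in $C^{1/2}$. The latter statement fails for every H\"older exponent above $1/2$.
\end{theorem}

No curvature condition on the cost enters any of these statements. On a Riemannian two-sphere it follows that zero mean curvature alone characterizes the graph of a smooth optimal map. On the round three-sphere, by contrast, there are nearly uniform densities for which the volume has a strict local maximum with value as near to $0$ as we please, although its global maximum is $1$.

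Calibrations for indefinite metrics go back to Mealy \cite{Me}, and the conformal class of \eqref{metric} to Kim and McCann \cite{KM}. The converses to \cite{KMW} that we know of concern Lagrangian submanifolds. For these, zero mean curvature is equivalent to constancy of the phase; see Harvey and Lawson \cite{HL}, and Bhattacharya, Warren and Weser \cite{BWW} for the metric \eqref{metric}. Warren \cite{W} showed that calibrated graphs, which are the Lie solutions of Delano\"e \cite{D}, come in families of dimension $b_1(M)$, so that topology can prevent them from being optimal. The convergence theorem for mean curvature flow in \cite{BWW} also starts from Lagrangian data. The a priori estimate of Brendle, L\'eger, McCann and Rankin \cite{BLMR} begins with a general maximal submanifold, but does not address whether it is Lagrangian.

There are Riemannian precedents. Wolfson \cite{Wo} proved that a compact minimal surface without complex points in a negative K\"ahler--Einstein surface is Lagrangian, while Micallef and Wolfson \cite{MW} found area minimizers in K3 surfaces which are not holomorphic. Our argument for surfaces needs no Einstein condition, and none is available for \eqref{metric}.

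An arbitrary conformal change can make any embedded spacelike submanifold maximal. Here, however, the conformal factor must split as a function of $x$ times a function of $\bar x$. This leaves two functions with which to solve $n$ equations, and for surfaces even that is too little. In higher dimensions we put ripples of wavelength $\eps$ and height $\sqrt\eps$ on both densities. Where the graph is not Lagrangian, the two sets of ripples mesh like the teeth of gears. A phase lag between them exerts a force of order one, which cancels the mean curvature, and their common part supplies a stiffness of order $1/\eps$, which makes the graph stable. The use of oscillations in several directions is Nash's \cite{N}, and the correctors are those of periodic homogenization \cite{BLP}. That oscillations of size $\sqrt\eps$ can leave a finite drift, while smaller ones cannot, is familiar from the theory of rough paths \cite{Ly}. What is particular to transportation is that force and stiffness are both proportional to a coefficient \eqref{kappa} which measures the failure of the graph to be Lagrangian.

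We compute the first variation in Section 2 and treat surfaces in Section 3. Section 4 contains the construction, and in the last section we show that its exponent cannot be improved.

\section{Spacelike Graphs and the First Variation of Volume}

Throughout, $M$ and $\bar M$ are compact, connected and oriented. They have no boundary, except where this is allowed in Section 3. Densities are smooth and positive, and $c$ is smooth and satisfies (A2) on $N$. For a diffeomorphism $F:M\to\bar M$ with graph in $N$, put
\[
B_{ij}=-c_{i\bar k}(x,F(x))\,\partial_jF^{\bar k},\qquad B=g+A,
\]
with $g$ symmetric and $A$ skew. The metric induced on the graph is conformal to $g$, so we call $F$ \emph{spacelike} if $g>0$. The graph is Lagrangian for the symplectic form of \cite{KM} if and only if $A=0$. Note that $A$ is exact:
\begin{equation}\label{exact}
A=-\tfrac12d\beta,\qquad\beta=-D_xc(x,F(x)).
\end{equation}
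Let $\mu=F^*\bar\rho$, regarded as a positive density on $M$. By \eqref{metric}, the volume of a spacelike graph is
\begin{equation}\label{volume}
\Vol(F)=\int_M\vv,\qquad \vv=\sqrt{\frac{\det g}{\det B}}\,\sqrt{\rho\mu}.
\end{equation}
Since $\det g\le\det B$, with equality only for $A=0$, we recover the inequality $\Vol(F)\le1$ of \cite{KMW} and its case of equality.

\begin{definition}
A spacelike map $F$ is \emph{calibrated} if $A=0$ and $\mu=\rho$. It is \emph{maximal} if it is a critical point of $\Vol$. It is \emph{strictly stable} if, in addition, the second variation is at most a negative multiple of the squared $H^1$ norm.
\end{definition}

A strictly stable map is a strict local maximum of $\Vol$ in the $C^1$ topology. Little is lost by considering only graphs. Indeed, a closed connected spacelike $n$-manifold $\Sigma$ immersed in $N$ is transverse to the fibres of both projections, which are null, so it covers both $M$ and $\bar M$. After pulling back the data to $\Sigma\times\Sigma$ and normalizing the densities, it becomes the graph of the identity.

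\begin{lemma}\label{lem:first}
Let $F$ be spacelike, and vary it with velocity $\dot F=DF\,X$. Put $\omega_i=B_{ij}X^j$, and let $\nabla$ be the torsion-free connection on $M$ with Christoffel symbols $c_{ij\bar l}\,c^{\bar lk}$, evaluated at $(x,F(x))$. Then
\begin{equation}\label{first}
\frac{d}{d\tau}\Vol=\frac12\int_M\left(T^{ij}\nabla_j\omega_i+\dv_\mu X\right)\vv,
\end{equation}
where $T=g^{-1}-B^{-T}=-g^{-1}AB^{-T}$.
\end{lemma}

\begin{proof}
We have $\omega_i=-c_{i\bar l}\dot F^{\bar l}$, and so $\dot B_{ij}=\partial_j\omega_i+c_{ij\bar l}\dot F^{\bar l}=\nabla_j\omega_i$. Also $\dot\mu=(\dv_\mu X)\mu$. Now take the logarithmic derivative of $\vv$ in \eqref{volume}.
\end{proof}

\section{The Converse for Surfaces}

\begin{theorem}\label{th:surface}
Let $n=2$, and allow $M$ and $\bar M$ to have smooth boundary. If a spacelike diffeomorphism $F:M\to\bar M$ is a critical point of $\Vol$ among diffeomorphisms, then it is calibrated.
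\end{theorem}

\begin{proof}
In an oriented $g$-orthonormal frame, $A=\lambda J$, where $J$ is a quarter turn and $\lambda$ is a smooth function on $M$. Thus
\[
B=I+\lambda J,\qquad B^TB=(1+\lambda^2)I,\qquad T=-\frac{\lambda}{1+\lambda^2}JB.
\]
Let $m>0$ be the ratio of the area element of $g$ to $\mu$. Given a function $\psi$ vanishing on $\partial M$, the vector field $X=mJ\operatorname{grad}_g\psi$ is tangent to the boundary and has $\dv_\mu X=0$. The second order part of the matrix $\nabla_j\omega_i$ is $mBJD^2\psi$, and $(JB)^TBJ=(1+\lambda^2)I$. Since $\lambda$ is a factor of $T$, formula \eqref{first} becomes
\begin{equation}\label{orth}
\int_M\lambda\,(\mathcal P\psi)\,\vv=0,\qquad \mathcal P\psi=m\Delta_g\psi+Z\psi,
\end{equation}
for a smooth vector field $Z$. The operator $\mathcal P$ is elliptic and has no zeroth order term.

If $\partial M\ne\emptyset$, solve the Dirichlet problem $\mathcal P\psi=\lambda$ to conclude that $\lambda=0$.

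Suppose $M$ is closed. By the strong maximum principle, the kernel of $\mathcal P$ consists of the constants, and its range contains no nonzero function of one sign. As the index is zero, the range has codimension one. If $\lambda\not\equiv0$, then $\lambda$ takes both signs, because $\int_MA=0$ by \eqref{exact}. Choose nonzero smooth functions $f_\pm\ge0$ supported in $\{\pm\lambda>0\}$. Some nontrivial combination of them lies in the range, and its coefficients must have opposite signs. So $\mathcal P\psi=f_+-tf_-$ for some $\psi$ and some $t>0$, contradicting \eqref{orth}.

In both cases $T=0$. Now \eqref{first} says that $\int(\dv_\mu X)\vv=0$ for all $X$ supported in the interior. Hence $\vv/\mu=\sqrt{\rho/\mu}$ is constant, and the constant is $1$ because the total masses agree.
\end{proof}

For the quadratic cost and a convex planar domain $M$, the map $F$ of the theorem is thus the gradient of a convex function, and so is optimal. On the sphere we obtain the following. The passage from calibrated to optimal is a known argument; compare \cite{D}.

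\begin{corollary}
Let $M=\bar M$ be the two-sphere with any Riemannian metric, let $c=d^2/2$, and let $N$ be the complement of the cut locus. Then any closed connected maximal surface in $(N,h^{\rho,\bar\rho})$ is the graph of the optimal map. In particular there is at most one, and there is none if the optimal map is discontinuous.
\end{corollary}

\begin{proof}
The surface covers both factors, so it is the graph of a diffeomorphism $F$, which is calibrated. By \eqref{exact}, $\beta=du$ for a smooth function $u$, that is, $F=\exp\operatorname{grad}u$. Given $\bar x$, let $x$ minimize $u+c(\cdot,\bar x)$. The semiconcave function $c(\cdot,\bar x)$ is then touched from below at $x$ by a smooth function. It is therefore differentiable there, and $\bar x=\exp_x\operatorname{grad}u(x)=F(x)$. Since $F$ is injective, every $x$ minimizes $u+c(\cdot,F(x))$. By duality $F$ is optimal, and the optimal map is unique \cite{Mc}.
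\end{proof}

Loeper \cite{L} showed that the discontinuous case occurs, for suitable smooth positive densities, whenever the curvature is negative somewhere.

\section{Maximal Graphs in Higher Dimensions}

\subsection{Choosing coordinates}\label{S:coord}

Fix a spacelike map $F_0$, and use it to identify $\bar M$ with $M$. In this section $B=I+A$ refers to $F_0$. We use the metric $g$ of $F_0$ to identify vectors with covectors, and to define $\exp$ and the covariant derivative $D$. Integrals and divergences are taken with respect to the volume element $\vv$ of $F_0$. We write $y\otimes k$ for the matrix $\eta\mapsto(k\cdot\eta)y$.

Maps near $F_0$ have the form $F=\exp\xi$ for a small vector field $\xi$. Put $j\xi=(\xi,D\xi)$, and write $z=(\xi,P)$ for the corresponding variable. For the densities $e^{2a}\rho$ and $e^{2\bar b}\bar\rho$,
\begin{equation}\label{L}
\Vol(F)=\int e^{a+b}L(j\xi),\qquad b=\bar b\circ F,
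\end{equation}
where $L$ is a smooth function of $x$ and of small $z$. We suppress the dependence on $x$, and ignore the normalization of the densities, which only multiplies $\Vol$ by a constant. The variation $\xi+\tau\eta$ has velocity $\dot F=DF\,X$ with $X=R(j\xi)\eta$, for a smooth matrix function $R$. At a point where $\xi$ vanishes we have $DF=I+D\xi$, and so
\begin{equation}\label{LR}
L(0,P)=\sqrt{\det\sym\bigl(B(I+P)\bigr)},\qquad R(0,P)=(I+P)^{-1}.
\end{equation}
Differentiating \eqref{L}, we find that $F$ is maximal if and only if
\begin{equation}\label{EL}
\E(\xi,a,b):=\E_0(\xi)+L_P\,d(a+b)-LR^Tdb=0,\qquad \E_0(\xi)=\dv L_P-L_\xi,
\end{equation}
with all coefficients evaluated at $j\xi$. We shall solve \eqref{EL} for the triple $(\xi,a,b)$ on $M$, and only afterwards define $\bar b=b\circ F^{-1}$.

Define the symbol $S(z,k)$ by $S(z,k)y=-L_{PP}(z)[y\otimes k]\,k$, and let $q$ be the symmetric bilinear form $-L_{PP}(0)$. By \eqref{LR}, at $z=0$ we have $L_P=\frac12B^T$ and $q(P,P)=\frac12|\sym BP|^2-\frac14(\tr BP)^2$. Hence
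\begin{equation}\label{symbol}
q(y\otimes k,y'\otimes k)=\tfrac14|k|^2\,By\cdot By',\qquad S(0,k)=\tfrac14|k|^2B^TB.
\end{equation}
In particular $\E_0$ is strongly elliptic for small $z$. Next, $(LR)_P[y\otimes k]=\frac12(k\cdot By)I-y\otimes k$ at $z=0$. Using $B+B^T=2I$ gives
\begin{equation}\label{LRP}
\bigl((LR)_P[y\otimes k]\bigr)^Tk=-\tfrac12(Bk\cdot y)\,k.
\end{equation}
Finally, for $k\neq0$ set
\begin{equation}\label{kappa}
\kappa(k)=1-\frac{k\cdot(I+A^TA)^{-1}k}{|k|^2}.
\end{equation}
This is nonnegative, and is positive exactly when $Ak\ne0$. The symmetric part of $B^{-1}$ is $(I+A^TA)^{-1}$, and $B^TB^{-1}=2B^{-1}-I$. Therefore
\begin{equation}\label{Bk}
Bk\cdot B^{-1}k=(1-2\kappa(k))|k|^2,\qquad Bk\cdot B^{-T}k=|k|^2.
\end{equation}

\subsection{What happens where the graph is Lagrangian}

The construction has no effect where $A$ vanishes, so such points must be treated first. This is the step which fails for surfaces, where the zero set of a generic exact two-form contains curves.

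\begin{lemma}\label{lem:prepare}
Let $n\ge3$. Given a spacelike $F$, there are $F_0$ arbitrarily close to $F$ in $C^2$, and a density $\rho_0$ arbitrarily close to $\rho$ in $C^{1/2}$, with the following property. The form $A$ of $F_0$ has finitely many zeros, and near each of them the graph of $F_0$ has zero mean curvature for $h^{\rho_0,\bar\rho}$.
\end{lemma}

\begin{proof}
By (A2), maps near $F$ correspond bijectively to one-forms near the form $\beta$ of \eqref{exact}. Choose finitely many one-forms whose exterior derivatives span $\Lambda^2T^*_xM$ at each point. By Sard's theorem, adding a generic small combination of them to $\beta$ makes $A$ transverse to the zero section. If $n\ge4$, then $\binom n2>n$, so $A$ has no zeros and we are done.

If $n=3$, there are finitely many zeros, all nondegenerate. Use the notation of \S\ref{S:coord} for the perturbed map, and let $x_0$ be one of the zeros. There $\E(0,a,0)=\E_0(0)+\frac12da$. We can prescribe $da(x_0)$ with $a$ supported near $x_0$ and arbitrarily small in $C^{1/2}$. After this change of $\rho$, we may assume that $\E_0(0)$ vanishes at $x_0$.

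In normal coordinates at $x_0$, write
\[
\E_0(\xi)=\mathbf a^{ij}(x,\xi,\partial\xi)\,\partial_{ij}\xi+\mathbf r(x,\xi,\partial\xi),
\]
where $\mathbf a^{ij}(0)\partial_{ij}=-\frac14\Delta$ and $\mathbf r(0)=0$. For $\xi(x)=r^2u(x/r)$, the equation $\E_0(\xi)=0$ on $\{|x|<r\}$ becomes
\[
\mathbf a^{ij}(ry,r^2u,r\partial u)\,\partial_{ij}u+\mathbf r(ry,r^2u,r\partial u)=0,\qquad|y|<1.
\]
At $r=0$ this is Laplace's equation. The implicit function theorem gives a solution $u_r$ with zero boundary values and $C^{2,1/2}$ norm $O(r)$, which is smooth in the interior. Multiply $u_r$ by a fixed cutoff equal to $1$ for $|y|\le1/2$, and scale back. The resulting $\xi$ solves the equation for $|x|<r/2$. It is $O(r)$ in $C^2$, and changes $A$ by $O(r^2)$ uniformly and by $O(r)$ in $C^1$. Since $x_0$ was a nondegenerate zero, for small $r$ the new form $A$ has at most one zero near $x_0$, and this lies in $\{|x|<r/4\}$. Do the same at each of the zeros.
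\end{proof}

For the rest of this section $n\ge3$, and $F_0$ and $\rho$ have the property stated in the lemma.

\subsection{Densities exerting a force}

Let $Q_0(u)=-\int L_{zz}(0)[ju,ju]$. By \eqref{symbol} and G\aa rding's inequality, there are $c_0,C_0>0$ with
\begin{equation}\label{garding}
Q_0(u)\ge2c_0\|u\|_{H^1}^2-C_0\|u\|_{L^2}^2.
\end{equation}
Remove from $M$ small open balls about the zeros of $A$. At each remaining point, the covectors outside the proper subspace $\ker A$ include a basis. We can therefore cover the remaining compact set by finitely many charts $(x_l^1,\dots,x_l^n)$ in which $A\,dx_l^i$ never vanishes. Choose smooth functions $\vartheta_l\ge0$, compactly supported in these charts, so that
\[
U=\{\chi>0\},\qquad\text{where }\chi^2=\sum_l\vartheta_l^2,
\]
contains that compact set. If the balls are small enough, then $\E_0(0)$ has compact support in $U$, and by the inequalities of H\"older and Sobolev,
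\begin{equation}\label{small}
C_0\int_{M\setminus U}|u|^2\le c_0\|u\|^2_{H^1}\quad\text{for all }u.
\end{equation}

Fix $\Lambda\ge2$ such that $|dx_l^i|<\Lambda|dx_{l'}^{i'}|$ on the intersection of the supports of $\vartheta_l$ and $\vartheta_{l'}$, for all indices. Let $K$ be a large integer. Make a list, indexed by $\nu=1,2,\dots$, in which each pair $(l,i)$ occurs exactly $K$ times. If $(l,i)$ is the $\nu$th entry, put
\[
\varphi_\nu=\Lambda^\nu x_l^i,\qquad k_\nu=d\varphi_\nu,\qquad\kappa_\nu=\kappa(k_\nu),\qquad\chi_\nu=K^{-1/2}\Lambda^{-\nu/2}\vartheta_l.
\]
For $\nu\ne\nu'$ we have $k_\nu\pm k_{\nu'}\ne0$ where the supports of $\chi_\nu$ and $\chi_{\nu'}$ meet. Moreover, for some $c_1>0$,
\begin{equation}\label{stiff}
\sum_\nu\kappa_\nu\chi_\nu^2(k_\nu\cdot y)^2\ge c_1\chi^2|y|^2\quad\text{for all }y.
\end{equation}
Constants may depend on $K$ unless we say otherwise, but never on the small parameter $\eps$.

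Let $E$ be a finite dimensional space of smooth one-forms with compact support in $U$, to be chosen in Claim \ref{cl:onto}. For $\sigma\in E$, write $\sigma-\E_0(0)=\sum_if_{l,i}\,dx_l^i$ in the $l$th chart, and set $t_\nu=f_{l,i}/(\kappa_\nu\chi^2)$, extended by zero outside $U$. These functions are smooth, and
\begin{equation}\label{force}
\sum_\nu\kappa_\nu\chi_\nu^2t_\nu k_\nu=\sigma-\E_0(0).
\end{equation}
Introduce an angle $\theta_\nu$ for each $\nu$, and the profiles
\[
a_\nu=\chi_\nu(\cos\theta_\nu+t_\nu\sin\theta_\nu),\qquad b_\nu=\chi_\nu\cos\theta_\nu.
\]
A prime denotes the derivative in $\theta_\nu$, and $\langle\cdot\rangle$ the mean over all the angles. Thus
\begin{equation}\label{means}
\langle a_\nu b_\nu'\rangle=-\tfrac12\chi_\nu^2t_\nu,\qquad\langle a_\nu'b_\nu'\rangle=\tfrac12\chi_\nu^2.
\end{equation}
The densities will be determined by
\begin{equation}\label{ab}
a=\eps^{1/2}\sum_\nu a_\nu,\qquad b=\eps^{1/2}\sum_\nu b_\nu,\qquad\text{with }\theta_\nu=\varphi_\nu(x)/\eps.
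\end{equation}

The graph must oscillate in response. Define $\gamma_\nu(x,z,\sigma,\theta_\nu)$, of mean zero, by
\begin{equation}\label{cell}
S(z,k_\nu)\gamma_\nu'=(a_\nu+b_\nu)L_P(z)k_\nu-b_\nu(LR^T)(z)k_\nu.
\end{equation}
It is a combination of $\cos\theta_\nu$ and $\sin\theta_\nu$ with smooth coefficients divisible by $\chi_\nu$. At $z=0$, using \eqref{symbol} and \eqref{Bk}, we get
\begin{gather}
S\gamma_\nu'=\tfrac12\left(a_\nu B^Tk_\nu-b_\nu Bk_\nu\right),\qquad
\gamma_\nu'=\frac{2}{|k_\nu|^2}\left(a_\nu B^{-1}k_\nu-b_\nu B^{-T}k_\nu\right),\label{gamma}\\
\tfrac12Bk_\nu\cdot\gamma_\nu'=(1-2\kappa_\nu)a_\nu-b_\nu.\label{Bgamma}
\end{gather}
Put $Y=\sum\gamma_\nu'\otimes k_\nu$. The quadratic interaction of the oscillations is the following function of $(x,z,\sigma,\theta)$:
\begin{equation}\label{W}
W=\sum_\nu\Bigl\{L_{PPP}[Y,\gamma_\nu''\otimes k_\nu]\,k_\nu+(a_\nu'+b_\nu')L_{PP}[Y]\,k_\nu-b_\nu'\bigl((LR)_P[Y]\bigr)^Tk_\nu\Bigr\}.
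\end{equation}
Let $\overline W(z,\sigma)=\langle W\rangle$.

\begin{claim}\label{cl:force}
$\overline W(0,\sigma)=\sigma-\E_0(0)$.
\end{claim}

\begin{proof}
Products involving two different angles have mean zero. So in the $\nu$th summand we may replace $Y$ by $\gamma_\nu'\otimes k_\nu$, and we drop the index. The first term is then a derivative in $\theta$, and has mean zero. By \eqref{gamma} and $\langle ba'\rangle=-\langle ab'\rangle$, the second has mean
\[
-\tfrac12\bigl\langle(a'+b')(aB^Tk-bBk)\bigr\rangle=-\tfrac12\langle ab'\rangle(B^T+B)k=-\langle ab'\rangle k.
\]
By \eqref{LRP} and \eqref{Bgamma}, the third has mean $(1-2\kappa)\langle ab'\rangle k$. The total is $-2\kappa\langle ab'\rangle k$. Now apply \eqref{means} and \eqref{force}.
\end{proof}

\subsection{Solving the equation}

The averaged operator
\[
\mathcal F(\zeta,\sigma)=\E_0(\zeta)+\overline W(j\zeta,\sigma)
\]
is a smooth map from a neighborhood of zero in $W^{2,4n}\times E$ to $L^{4n}$. By Claim \ref{cl:force}, $\mathcal F(0,\sigma)=\sigma$.

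\begin{claim}\label{cl:onto}
The space $E$ can be chosen so that $D\mathcal F(0,0)$ has a bounded right inverse $\mathcal I$.
\end{claim}

\begin{proof}
The derivative is $(\zeta,\sigma)\mapsto\mathcal D\zeta+\sigma$. Here $\mathcal D$ is independent of $E$ and has principal part $-\frac14B^TB\Delta$, so it is Fredholm. Any $y\in\ker\mathcal D^*$ is smooth and satisfies $|\Delta y|\le C(|y|+|Dy|)$. By Aronszajn's theorem \cite{A}, such a $y$ vanishes identically if it vanishes on an open set. Take a nonzero smooth $\vartheta\ge0$ with compact support in $U$, and let $E=\vartheta\ker\mathcal D^*$. No nonzero element of $\ker\mathcal D^*$ is orthogonal to $E$, so the derivative is onto. Its kernel is finite dimensional.
\end{proof}

To remove the oscillating part of $W$, expand $W-\overline W=\sum_{m\ne0}W_me^{im\cdot\theta}$. The modes which occur are $\pm2\theta_\nu$ and $\pm\theta_\nu\pm\theta_{\nu'}$, and their coefficients are divisible by $\chi_\nu^2$ and $\chi_\nu\chi_{\nu'}$ respectively. Thus $k_m=\sum m_\nu k_\nu$ does not vanish on the support of $W_m$, and
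\[
\hat\gamma=\sum_{m\neq0}\hat\gamma_me^{im\cdot\theta},\qquad\hat\gamma_m=-S(z,k_m)^{-1}W_m,
\]
is smooth and real.

Let $(\zeta,\sigma)$ range over a fixed small ball in $W^{2,4n}\times E$. Let $\zeta_\eps$ be a mollification of $\zeta$ at scale $\eps$, defined by a partition of unity, and let $z_\eps=j\zeta_\eps$. Since $W^{2,4n}\subset C^{1,3/4}$,
\begin{equation}\label{moll}
|z_\eps-j\zeta|\le C\eps^{3/4},\qquad|Dz_\eps|\le C\eps^{-1/4},\qquad|D^2z_\eps|\le C\eps^{-5/4}.
\end{equation}
We take $a$ and $b$ from \eqref{ab}, and
\begin{equation}\label{ansatz}
\xi=\zeta+\eps^{3/2}\sum_\nu\gamma_\nu(x,z_\eps,\sigma,\varphi_\nu/\eps)+\eps^2\hat\gamma(x,z_\eps,\sigma,\varphi/\eps).
\end{equation}

\begin{lemma}\label{lem:average}
Uniformly on this ball, $\|\E(\xi,a,b)-\mathcal F(\zeta,\sigma)\|_{L^{4n}}\le C\eps^{1/4}$.
\end{lemma}

\begin{proof}
Differentiating \eqref{ansatz} and \eqref{ab}, and using \eqref{moll}, we have pointwise
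\begin{align}
j\xi&=z_\eps+\eps^{1/2}(0,Y)+O(\eps^{3/4}),\notag\\
D^2\xi&=D^2\zeta+\eps^{-1/2}\sum_\nu\gamma_\nu''\otimes k_\nu\otimes k_\nu-\sum_m e^{im\cdot\theta}\hat\gamma_m\otimes k_m\otimes k_m+O(\eps^{1/4}),\label{D2}\\
da&=\eps^{-1/2}\sum_\nu a_\nu'k_\nu+O(\eps^{1/2}),\qquad db=\eps^{-1/2}\sum_\nu b_\nu'k_\nu+O(\eps^{1/2}).\label{dab}
\end{align}
The operator $\E$ is affine in $(D^2\xi,da,db)$, with coefficients smooth in $j\xi$. The term containing $D^2\zeta$, together with the term containing none of $D^2\xi,da,db$, gives $\E_0(\zeta)+O(\eps^{1/2})(1+|D^2\zeta|)$.

In the terms carrying a factor $\eps^{-1/2}$, expand the coefficients to first order about $z_\eps$. The leading part is
\[
\eps^{-1/2}\sum_\nu\bigl\{-S\gamma_\nu''+(a_\nu'+b_\nu')L_Pk_\nu-b_\nu'LR^Tk_\nu\bigr\},
\]
which vanishes by \eqref{cell}. The next part is $W$, evaluated at $z_\eps$, and the remainder is $O(\eps^{1/4})$.

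Finally, $\hat\gamma$ contributes $\sum e^{im\cdot\theta}S(z_\eps,k_m)\hat\gamma_m=\overline W-W$, up to $O(\eps^{1/2})$. The lemma follows, since $\overline W(z_\eps,\sigma)=\overline W(j\zeta,\sigma)+O(\eps^{3/4})$.
\end{proof}

\begin{proposition}\label{prop:exist}
For each small $\eps$ there is a pair $(\zeta,\sigma)$ of norm $O(\eps^{1/4})$ for which $\E(\xi,a,b)=0$. The vector field $\xi$ is smooth, and
\begin{equation}\label{holder}
\limsup_{\eps\to0}\bigl(\|a\|_{C^{1/2}}+\|b\|_{C^{1/2}}+\|\xi\|_{C^{1,1/2}}\bigr)\le C_*K^{-1/2},
\end{equation}
with $C_*$ independent of $K$.
\end{proposition}

\begin{proof}
For small $y\in L^{4n}$, let $(\zeta,\sigma)=\mathcal Iy$ and $\Psi(y)=y-\E(\xi,a,b)$. By Claim \ref{cl:onto} and Lemma \ref{lem:average},
\[
\|\Psi(y)\|\le C\|y\|^2+C\eps^{1/4}.
\]
So for small $\eps$, $\Psi$ preserves the closed ball of radius $2C\eps^{1/4}$. This ball is convex, and is compact and metrizable in the weak topology. If $y$ converges weakly, then $\sigma$ converges and $z_\eps$ converges smoothly, while $\xi$ converges weakly in $W^{2,4n}$ and strongly in $C^1$. As $\E$ is quasilinear, $\Psi$ is weakly continuous. The Schauder--Tychonoff theorem provides a fixed point, which solves the equation. The functions $a$ and $b$ are smooth and $j\xi\in C^{3/4}$, so $\xi$ is smooth by elliptic regularity.

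For \eqref{holder}, put $r_\nu=\eps\Lambda^{-\nu}$. When $\eps$ is small, each of $a$ and $b$ has the form
\begin{equation}\label{lacunary}
K^{-1/2}\sum_\nu r_\nu^{1/2}u_\nu,\qquad|u_\nu|+r_\nu|Du_\nu|\le C_*,
\end{equation}
with $C_*$ independent of $K$. Since $\Lambda\ge2$, the sum $\sum r_\nu^{1/2}\min(1,d/r_\nu)$ is bounded by a universal multiple of $d^{1/2}$. This gives the estimate for $a$ and $b$.

By \eqref{gamma}, the field $\xi_*=\eps^{3/2}\sum\gamma_\nu(x,0,0,\varphi_\nu/\eps)$ and its derivative also have the form \eqref{lacunary}. As $|z_\eps|+|\sigma|=O(\eps^{1/4})$, the difference $\xi-\zeta-\xi_*$ is $O(\eps^{3/4})$ in $C^1$ and $O(\eps^{-1/4})$ in $C^2$. By interpolation it is $O(\eps^{1/4})$ in $C^{1,1/2}$, and so is $\zeta$.
\end{proof}

\subsection{The graph is stable}

\begin{proposition}\label{prop:stable}
For small $\eps$, the maximal map $F=\exp\xi$ of Proposition \ref{prop:exist} is strictly stable for the densities $e^{2a}\rho$ and $e^{2\bar b}\bar\rho$, where $\bar b=b\circ F^{-1}$.
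\end{proposition}

\begin{proof}
Hold the densities fixed, and let $F_\tau=\exp(\xi+\tau\eta)$. The function $w=e^{\bar b}\circ F_\tau$ satisfies $\dot w=Xw$ and $\ddot w=\dot Xw+X(Xw)$, where $X=R\eta$ and $\dot X=R_z[j\eta]\eta$. Differentiate \eqref{L} twice, and integrate the term containing $X(Xw)$ by parts. Minus the second variation is then
\begin{multline}\label{second}
Q(\eta)=\int e^{a+b}\Bigl\{-L_{zz}[j\eta,j\eta]-L\,db(\dot X)\\
+db(X)\bigl(L\,da(X)+\dv(LX)-2L_z[j\eta]\bigr)\Bigr\}.
\end{multline}

\emph{Step 1: negligible terms.} Put
\[
\|\eta\|_\eps^2=\|\eta\|_{H^1}^2+\eps^{-1}\|\chi\eta\|_{L^2}^2.
\]
Call a term negligible if it is $o(1)\|\eta\|_\eps^2$ as $\eps\to0$, uniformly in $\eta$, and write $\simeq$ for equality up to such terms.

The integral $\int_U|\eta|^2$ is negligible. Indeed, the part over $\{\chi>\delta\}$ is at most $\eps\delta^{-2}\|\eta\|_\eps^2$. The set $\{0<\chi\le\delta\}$ has measure tending to zero with $\delta$, so the rest is small by the Sobolev inequality. By Cauchy--Schwarz, $\eps^{-1/2}\int\chi|\eta|^2$ is negligible as well.

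By \eqref{D2} and \eqref{dab}, each of $|da|$, $|db|$ and $|D^2\xi-D^2\zeta|$ is at most $C(1+\eps^{-1/2}\chi)$. Also $\|\,|D^2\zeta|\,\eta\|_{L^2}=o(1)\|\eta\|_{H^1}$. Every term of \eqref{second} is therefore a product of two factors of $L^2$ norm at most $C\|\eta\|_\eps$ and a smooth function of $(j\xi,a+b)$, and this argument tends uniformly to zero. So we may evaluate all these functions, and the $\gamma_\nu$, at zero argument. We may also discard $D^2\zeta$ and all terms bounded by $C|db||\eta|^2$.

Up to such errors, $\dot X=-(D\eta)\eta$ and $2L_z[j\eta]=\tr(BD\eta)$. By \eqref{LRP} and \eqref{Bgamma},
\[
\dv(LX)=\tr D\eta-\eps^{-1/2}\sum_\nu\bigl((1-2\kappa_\nu)a_\nu'-b_\nu'\bigr)(k_\nu\cdot\eta)
\]
in the same sense. With $\ell_\nu(\eta,P)=k_\nu\cdot P\eta-(k_\nu\cdot\eta)\tr(AP)$, we arrive at
\begin{multline}\label{reduced}
Q(\eta)\simeq Q_0(\eta)+\eps^{-1/2}\sum_\nu\int b_\nu'\,\ell_\nu(\eta,D\eta)\\
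+\eps^{-1}\sum_{\nu,\nu'}\int b_\nu'\,(2\kappa_{\nu'}a_{\nu'}'+b_{\nu'}')(k_\nu\cdot\eta)(k_{\nu'}\cdot\eta).
\end{multline}

\emph{Step 2: completing the square.} Let $p_\nu=2|k_\nu|^{-2}B^{-T}k_\nu$ and $\Pi_\nu=p_\nu\otimes k_\nu$. From \eqref{symbol}, \eqref{Bk} and the normality of $B$,
\begin{equation}\label{square}
\begin{gathered}
\ell_\nu(\eta,y\otimes k_\nu)=(k_\nu\cdot\eta)(Bk_\nu\cdot y)=2(k_\nu\cdot\eta)\,q(\Pi_\nu,y\otimes k_\nu),\\
q(\Pi_\nu,\Pi_\nu)=1.
\end{gathered}
\end{equation}
Make the substitution $\eta=u-\eps^{1/2}\sum b_\nu(k_\nu\cdot u)p_\nu$, which is invertible for small $\eps$. Then
\[
D\eta=Du-\eps^{-1/2}\sum_\nu b_\nu'(k_\nu\cdot u)\Pi_\nu+O(\eps^{1/2})(|u|+|Du|),
\]
and the norms $\|\eta\|_\eps$ and $\|u\|_\eps$ are uniformly equivalent. Formula \eqref{reduced} becomes
\begin{equation}\label{afterward}
Q(\eta)\simeq Q_0(u)+\eps^{-1/2}\sum_\nu\int b_\nu'\,\Xi_\nu(u,Du)+\eps^{-1}\int G(u),
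\end{equation}
where $\Xi_\nu(u,P)=\ell_\nu(u,P)-2(k_\nu\cdot u)q(\Pi_\nu,P)$ and
\[
G(u)=\sum_{\nu,\nu'}b_\nu'(k_{\nu'}\cdot u)\Bigl\{b_{\nu'}'\bigl[(k_\nu\cdot u)q(\Pi_\nu,\Pi_{\nu'})-\ell_\nu(u,\Pi_{\nu'})\bigr]+(2\kappa_{\nu'}a_{\nu'}'+b_{\nu'}')(k_\nu\cdot u)\Bigr\}.
\]

\emph{Step 3: averaging.} Fix $\nu$, and work in the chart where $\varphi_\nu=\Lambda^\nu x^i$. By \eqref{square}, $\Xi_\nu(u,y\otimes dx^i)=0$ for all $y$. So apart from negligible terms without derivatives, the $\nu$th integral in \eqref{afterward} is a sum of expressions
\[
\eps^{-1/2}\int\sin(\Lambda^\nu x^i/\eps)\,f\,u^r\partial_ju^s\,dx,\qquad j\ne i,
\]
with $f$ smooth and compactly supported. Integrate by parts in $x^i$, gaining a factor $\eps$. Then remove $\partial_j$ from the resulting term $u^r\partial_j\partial_iu^s$ by a second integration by parts, which does not touch the oscillating factor. The expression is thus $O(\eps^{1/2})\|u\|_{H^1}^2$, and is negligible.

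Next expand $G-\langle G\rangle$ in modes $e^{im\cdot\theta}$. As for $W$, the coefficients are divisible by products $\chi_\nu\chi_{\nu'}$, and $k_m\neq0$ on their supports. The coefficients and their first derivatives are therefore $O(\chi)$. One integration by parts along $k_m$ gives
\[
\eps^{-1}\Bigl|\int\bigl(G(u)-\langle G\rangle(u)\bigr)\Bigr|\le C\int\chi\,|u|\,(|u|+|Du|)\le C\eps^{1/2}\|u\|^2_\eps.
\]
Only terms with $\nu=\nu'$ contribute to $\langle G\rangle$. In these, the coefficient of $(b_\nu')^2(k_\nu\cdot u)^2$ is $1-2+1=0$, by \eqref{square}. Hence by \eqref{means},
\[
\langle G\rangle(u)=\sum_\nu2\kappa_\nu\langle a_\nu'b_\nu'\rangle(k_\nu\cdot u)^2=\sum_\nu\kappa_\nu\chi_\nu^2(k_\nu\cdot u)^2.
\]
Combining \eqref{afterward} with \eqref{garding}, \eqref{small} and \eqref{stiff}, and recalling that $\int_U|u|^2$ is negligible, we conclude that
\[
Q(\eta)\ge c_0\|u\|^2_{H^1}+c_1\eps^{-1}\|\chi u\|_{L^2}^2-o(1)\|u\|_\eps^2.
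\]
For small $\eps$ this is at least a positive multiple of $\|\eta\|_{H^1}^2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $M$ and $\bar M$ be closed manifolds of dimension $n\ge3$, and let $c$ be smooth and satisfy (A2) on $N$. Let $\rho,\bar\rho$ be smooth positive probability densities, and let $F$ be any spacelike diffeomorphism. Then there are smooth positive probability densities $\rho_i,\bar\rho_i$ and smooth spacelike diffeomorphisms $F_i$ such that
\begin{enumerate}
\item $\rho_i\to\rho$ and $\bar\rho_i\to\bar\rho$ in $C^{1/2}$, and $F_i\to F$ in $C^{1,1/2}$;
\item the graph of $F_i$ is maximal and strictly stable for $h^{\rho_i,\bar\rho_i}$;
\item the graph of $F_i$ is not Lagrangian, and so $F_i$ is neither calibrated nor optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a tolerance, first apply Lemma \ref{lem:prepare} with half that tolerance. Then take $K$ large, and finally $\eps$ small, in Propositions \ref{prop:exist} and \ref{prop:stable}. By \eqref{holder}, the map $\exp\xi$ and the densities $e^{2a}\rho_0$ and $e^{2\bar b}\bar\rho$ are as close as we wish to $F_0$, $\rho_0$ and $\bar\rho$. Normalizing the densities changes the metric by a constant factor near $1$. This proves (1) and (2).

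As $\eps\to0$, the map $\exp\xi$ tends in $C^1$ to $F_0$, whose form $A$ is not identically zero. Since the graph of a smooth optimal map is Lagrangian \cite{KM}, (3) follows.
\end{proof}

\section{The Exponent is Sharp}

Above the exponent $1/2$, the approximation in Theorem \ref{th:main} is impossible for a map which is not maximal, and also for one which is calibrated. Write $\|\cdot\|_s$ for the H\"older--Zygmund norm of order $s$. We use two standard estimates. The first is
\begin{equation}\label{young}
\|u\,dv\|_{\alpha-1}\le C\|u\|_\alpha\|v\|_\alpha\qquad\text{for }1/2<\alpha<1;
\end{equation}
see \cite[\S2.8]{BCD}. The second is that an elliptic operator $\mathcal D$ of order $r$ with smooth coefficients on a closed manifold satisfies
\[
\|u\|_{\alpha-1+r}\le C(\|\mathcal Du\|_{\alpha-1}+\|u\|_{C^0}),
\]
and the last term can be omitted when $u$ is orthogonal to the kernel; see \cite[Chapter 13]{T}.

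\begin{theorem}\label{th:sharp}
Let $M$ and $\bar M$ be closed, of any dimension, and let $1/2<\alpha<1$. Suppose that $\rho_i\to\rho$ and $\bar\rho_i\to\bar\rho$ in $C^\alpha$, and that $F_i\to F$ in $C^1$, where all the densities are smooth positive probability densities and all the maps are smooth and spacelike. If each $F_i$ is maximal for $h^{\rho_i,\bar\rho_i}$, then $F$ is maximal for $h^{\rho,\bar\rho}$. If moreover $F$ is calibrated, then so is $F_i$ for all large $i$.
\end{theorem}

\begin{proof}
Use the notation of \S\ref{S:coord} with $F_0=F$. Then $\E(\xi_i,a_i,b_i)=0$, where $\xi_i\to0$ in $C^1$ and $a_i,b_i\to0$ in $C^\alpha$. Write
\[
L_P(j\xi_i)=L_P(0)+L_{Pz}(0)[j\xi_i]+\mathcal R_i,\qquad\|\mathcal R_i\|_\alpha\le C\|\xi_i\|_{C^1}\|\xi_i\|_{1+\alpha}.
\]
By \eqref{young}, the terms of \eqref{EL} containing $da_i$ and $db_i$ have $\|\cdot\|_{\alpha-1}$ norm at most $o(1)(1+\|\xi_i\|_{1+\alpha})$. The elliptic estimate for $\dv L_{Pz}(0)[j\,\cdot\,]$ gives
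\[
\|\xi_i\|_{1+\alpha}\le C+o(1)\|\xi_i\|_{1+\alpha}.
\]
So $\xi_i$ is bounded in $C^{1,\alpha}$, and the terms containing $da_i$ and $db_i$ tend to zero. Passing to the limit in distributions yields $\E_0(0)=0$, which says that $F$ is maximal.

Now suppose $F$ is calibrated. Decreasing $\alpha$ slightly, we may assume that $F_i\to F$ in $C^{1,\alpha}$. Attach an index $i$ to the objects of Section 2 associated with $F_i$. Let $\psi_i$ be $\vv_i/\mu_i$ minus its mean with respect to $\rho$. Integrating by parts in \eqref{first},
\begin{equation}\label{firstorder}
\nabla_k(\vv_iT_i^{jk})+\mu_i(B_i^{-T}d\psi_i)^j=0.
\end{equation}
In $C^\alpha$, both $\vv_i$ and $\mu_i$ tend to $\rho$, and both $g_i$ and $B_i$ tend to $g$. Hence $\vv_iT_i=-\rho\,g^{-1}A_ig^{-1}$, up to an error of $C^\alpha$ norm $o(1)\|A_i\|_\alpha$. The Christoffel symbols are bounded, and they drop out of the divergence of a skew tensor density. Let $d^*$ be the adjoint of $d$ for the metric $g$ and the measure $\rho$. Then \eqref{firstorder} and \eqref{young} give
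\[
\|d\psi_i-d^*A_i\|_{\alpha-1}\le o(1)\bigl(\|\psi_i\|_\alpha+\|A_i\|_\alpha\bigr).
\]
The form on the left is $(d+d^*)(\psi_i-A_i)$; this Hodge operator also governs the deformation theory in \cite{W}. As $\psi_i$ has mean zero and $A_i$ is exact, $\psi_i-A_i$ is orthogonal to its kernel. The elliptic estimate forces $\psi_i=0$ and $A_i=0$ for large $i$. By \eqref{volume}, $\rho_i/\mu_i$ is then constant, hence equal to $1$.
\end{proof}

\begin{remark}
We end by noting that the Ma--Trudinger--Wang condition does not restore the converse. Take $c=d^2/2$ on the round sphere $S^3\subset\mathbf C^2$. This cost satisfies the condition in its strong form, and its optimal maps between smooth positive densities are smooth and avoid the cut locus \cite{L2}. Their graphs therefore have volume $1$.

Take uniform densities, and consider $F(x)=e^{it}x$ with $0<t<\pi/2$. In a round orthonormal frame, $B$ is the identity along the Hopf fibre, and is $t/\sin t$ times a rotation through the angle $t$ on the orthogonal plane. So $F$ is spacelike, and $\Vol(F)=\cos t$ by \eqref{volume}. Theorem \ref{th:main} now gives smooth densities, arbitrarily $C^{1/2}$-close to uniform, for which $N$ contains a strictly stable maximal sphere of arbitrarily small volume. This sphere is isotopic to the diagonal through spacelike graphs, and it is stationary for the mean curvature flow. Thus when $n\geq 3$, a flow started from a general spacelike graph, rather than a Lagrangian one as in \cite{BWW}, need not converge to a calibrated submanifold.
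\end{remark}

\end{document}
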